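# On the Lipschitz Constants of Compressible and Compressed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds on the Lipschitz constant suggest that structured compressibility makes a ReLU network sensitive. They leave two ways out: the dominant directions of consecutive layers may be misaligned, and the gate patterns that align them may never occur. We give conditions that close both. First, at every local minimum of training with weight decay, some gate pattern gives a Jacobian of norm at least $\pi^{-(\lambda-1)}\prod_l\|W^l\|_F^2/\|W^l\|_*$, where $\lambda$ is the depth. The constant is optimal at every depth. Second, the small remainder that compression discards can give an adversary control of the gates. If few neurons dominate and the remainder is Gaussian, the true Lipschitz constant converges to the maximum over *all* gate patterns as the remainder vanishes. For a broad class of low-rank networks, the two agree up to a factor independent of the width. Compressible and compressed networks can therefore behave very differently. For random rank-$k$ layers of width $h$, deleting an arbitrarily small remainder lowers the Lipschitz constant by a factor of at least $(h/k)^{(\lambda-1)/2}$, up to constants and logarithms.

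## 1 Introduction

A compressible layer consists of a dominant part, made of a few neurons or singular directions, and a small tail. Pruning and low-rank approximation delete the tail. This barely changes the outputs, so it is natural to expect that it barely changes the sensitivity.

Barsbey et al. (2026) relate compressibility to adversarial robustness through an upper bound on the Lipschitz constant. Their bound multiplies a compressibility term for each layer by *interlayer alignment* terms, which are maximized over all ReLU gate patterns. The tail enters through remainders that vanish with its size. Their experiments show that compressible models are more vulnerable, and that penalizing alignment helps. An upper bound, however, cannot show that sensitivity is forced, and they leave the behavior of alignment to future research.

In this work, we ask: **does a compressible network attain the sensitivity that such bounds allow, and does it have the same Lipschitz constant as its compression?** Under the conditions below, the first answer is yes and the second can be no. Our contributions are:

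1. We prove a **sharp lower bound on interlayer alignment**. In the balanced networks produced by weight decay, misalignment saves at most a factor of $\pi$ per layer when the dominant spectrum is flat (Theorem 3.1).
2. We show that **an arbitrarily small Gaussian tail makes the maximum over gates attainable**, exactly in the limit for neuron compressibility and up to a width-independent factor for spectral compressibility (Theorem 3.2).
3. We combine the two into **lower bounds on the true Lipschitz constant** of order $\prod_l(\|W^l\|_F/\sqrt k)$ (Corollary 3.3).
4. We show that **compression can remove this sensitivity**. For random low-rank layers, the cost of compressibility multiplies across layers before truncation, but is paid essentially once after it (Theorem 4.1).

All proofs are in the Appendix.

## 2 Setup

**Notation.** For a matrix, $\|\cdot\|_p$ is the $\ell_p\to\ell_p$ operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the sum of the singular values. Norms without a subscript are Euclidean or spectral. We write $[h]=\{1,\dots,h\}$, and $v_A$ for the restriction of $v$ to $A\subseteq[h]$.

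**Neural networks.** As in Barsbey et al. (2026), we study bias-free encoders with $h\times h$ layers $W=(W^1,\dots,W^\lambda)$ and ReLU activation $\phi$:
$$\Phi_W(x)=\phi(W^\lambda\phi(\cdots\phi(W^1x))).$$

**Lipschitz constants and gates.** Let $L_p(W)$ be the $\ell_p$ Lipschitz constant of $\Phi_W$, and $L_p(W;\mathcal B)$ its Lipschitz constant on a set $\mathcal B$. A *gate pattern* is a tuple $D=(D^1,\dots,D^\lambda)$ of binary diagonal matrices. Put
$$J_W(D)=D^\lambda W^\lambda\cdots D^1W^1,\qquad \Gamma_p(W)=\max_D\|J_W(D)\|_p .$$
Every linear piece of $\Phi_W$ is some $J_W(D)$, so $L_p\le\Gamma_p$. The alignment bounds are proved by bounding $\Gamma_p$. In particular, the spectral alignment term $A_2(l)$ of Barsbey et al. satisfies, for every $D^l$,
$$\|W^{l+1}D^lW^l\|_2\le A_2(l)\,\|W^{l+1}\|_2\|W^l\|_2.\tag{1}$$

**Compressibility.** A vector $\nu_1\ge\nu_2\ge\dots\ge0$ is *$(1,k,\epsilon)$-compressible* if $\sum_{i>k}\nu_i\le\epsilon\sum_i\nu_i$. Its *spread* $\beta$ is defined by $\nu_k=(1-\beta)\nu_1$. For spectral compressibility, $\nu$ lists the singular values. For neuron compressibility, we let it list the Euclidean row norms, on which group lasso acts. Barsbey et al. use $\ell_1$ row norms instead.

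**Definition 2.1 (Balance).** A network with nonzero layers is *balanced* if, for all $l<\lambda$ and $j\in[h]$,
$$\frac{\|\text{row } j\text{ of }W^l\|^2}{\|W^l\|_F^2}=\frac{\|\text{column } j\text{ of }W^{l+1}\|^2}{\|W^{l+1}\|_F^2}=:\rho^l_j .$$
The right-hand ratio also defines $\rho^0$, and the left-hand ratio defines $\rho^\lambda$. The *effective width* is $n_l=\exp(-\sum_j\rho^l_j\log\rho^l_j)$.

Weight decay produces balance. Consider any loss that depends only on the computed function, plus $\sum_l\alpha_l\|W^l\|_F^2$ with $\alpha_l>0$. Multiplying a neuron's incoming weights by $t>0$ and its outgoing weights by $1/t$ preserves the function. At a local minimum, differentiating at $t=1$ gives $\alpha_l\|\text{row }j\|^2=\alpha_{l+1}\|\text{column }j\|^2$, which implies balance when the layers are nonzero. This covers adversarial training, and training under constraints on the rank or the number of neurons.

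**Dominant part and tail.** We model a compressible network as
$$W_\tau^l=M^l+\tau G^l,\qquad \tau>0,$$
where all entries of the $G^l$ are independent $N(0,1/h)$. One may think of the tail as an initialization shrunk by weight decay. If each $M^l$ is nonzero and has rank at most $k$, the layers are spectrally $(1,k,\epsilon)$-compressible with $\epsilon\to0$ as $\tau\to0$.

We call $M$ a *$k$-neuron network* if each $M^l$ is supported on $K_l\times K_{l-1}$, where $K_0=[h]$ and $|K_l|=k$ for $l\ge1$. Every balanced network with at most $k$ nonzero rows per layer has this form. For low-rank layers we need a condition on the row space.

**Definition 2.2 (Diffuse layer).** A matrix is *$(\eta,\zeta)$-diffuse* if its rank is at most $\eta h$ and there is a set $B$ of at most $\eta h$ columns with the following property. After these columns are set to zero, every $e$ in the row space satisfies
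$$\Big|\sum_ie_i\Big|\le\sqrt{\eta h}\,\|e\|,\qquad \|e_A\|\le\zeta^{1/3}\|e\|\quad\text{whenever }|A|\le\zeta h .$$

Apart from the exceptional columns, such a layer reads neither the mean activation nor a small group of neurons. Layers with at most $\eta h$ nonzero columns are diffuse. So, with high probability, are random layers of sufficiently small rank when $\zeta$ is small.

## 3 Norm-based Lipschitz lower bounds

**Motivating hypothesis.** The size of a Jacobian is set by the large weights, but a gate depends only on a sign. Suppose an input makes the dominant part of every layer output zero. Then the tail alone decides the gates, however small it is. The tail has full rank, so the adversary has many degrees of freedom with which to choose them. A further small perturbation then travels through the dominant parts along the chosen gates. To make this precise, we must show that damaging gate patterns exist, and that they can be selected in all layers at once.

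**Alignment under balance.** The first step is deterministic.

**Theorem 3.1.** *Every balanced network satisfies*
$$\Gamma_2(W)\ge\pi^{-(\lambda-1)}\prod_{l=1}^\lambda\frac{\|W^l\|_F^2}{\|W^l\|_*},\qquad \Gamma_\infty(W)\ge2\pi^{-\lambda}\sqrt{\frac{n_0}{n_\lambda}}\prod_{l=1}^\lambda\frac{\|W^l\|_F^2}{\|W^l\|_*}.$$
*For every $\lambda$, the constant $\pi^{-(\lambda-1)}$ is the largest that is valid at all widths. Moreover, $\|W^l\|_F^2/\|W^l\|_*\ge(1-\epsilon)\|W^l\|_F/\sqrt k$ under either of the following conditions.*

**(a) Neuron compressibility:** *the row norms of $W^l$ are $(1,k,\epsilon)$-compressible.*

**(b) Spectral compressibility:** *the singular values of $W^l$ are $(1,k,\epsilon)$-compressible.*

If (b) holds in every layer with spread at most $\beta<1$, then $\|W^l\|_F\ge(1-\beta)\sqrt k\|W^l\|_2$. The compressibility parameters therefore control $\Gamma_2$ from both sides:
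$$\pi^{-(\lambda-1)}\prod_l\frac{(1-\epsilon)\|W^l\|_F}{\sqrt k}\ \le\ \Gamma_2(W)\ \le\ \prod_l\frac{\|W^l\|_F}{(1-\beta)\sqrt k}.$$
We also have $\|W^l\|_F^2\ge(1-\epsilon)(1-\beta)\|W^l\|_2\|W^l\|_*$. Applying the theorem to two consecutive layers and using (1) gives
$$A_2(l)\ge(1-\epsilon)^2(1-\beta)^2/\pi .$$
This limits how far alignment can be reduced while the network remains balanced.

**Attaining the gates.** The second step does not need balance.

**Theorem 3.2.** *For every depth $\lambda$ there are $C,\zeta_0>0$, and for every $\zeta\in(0,\zeta_0]$ there is $\eta_0>0$, such that the following holds for all $\eta\in(0,\eta_0]$ and all widths $h$.*

*Fix a subspace $E\subseteq\mathbb R^h$ of dimension at most $\eta h$, and a unit vector $x_0$ whose projection onto $E$ has norm at most $\sqrt\eta$. Let $\mathcal B$ be the open Euclidean ball of radius $C\sqrt\eta$ around $x_0$.*

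**(a) Neuron compressibility:** *Let $\lambda k\log(eh/k)\le\eta h/2$. With probability at least $1-Ce^{-\eta h/2}$, simultaneously for all $k$-neuron networks $M$ whose first-layer rows lie in $E$, and all $p\in[1,\infty]$,*
$$\lim_{\tau\downarrow0}L_p(W_\tau;\mathcal B)=\lim_{\tau\downarrow0}L_p(W_\tau)=\Gamma_p(M).$$

**(b) Spectral compressibility:** *Fix $M$ whose first-layer rows lie in $E$ and whose other layers are $(\eta,\zeta)$-diffuse. With probability at least $1-C\eta^{-\lambda}e^{-\eta h}$, simultaneously for all $\tau>0$ and $p\in[1,\infty]$,*
$$(\eta/4)^\lambda\,\Gamma_p(W_\tau)\le L_p(W_\tau;\mathcal B)\le L_p(W_\tau)\le\Gamma_p(W_\tau).$$

*On both events, $\|G^l\|_2\le3$ for every $l$.*

For fixed $\eta$, the dominant part may occupy a constant fraction of the width. Part (a) is uniform in $M$, so $M$ may depend on the tail, as it would after training from the initialization $G$. A natural choice of $E$ is then a low-dimensional subspace containing the training inputs, since the rows of the first-layer loss gradients lie in it.

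The theorem also covers local constants. If $\dim E\ll\eta h$, most unit vectors qualify as $x_0$. In case (a), as $\tau\downarrow0$, restricting to a small ball around such an input gives no improvement over the maximum over all gates.

Some condition is needed in (b). Take $\lambda=2$ and $M^1=-M^2=\mathbf 1\mathbf 1^\top/h$. This network is balanced and has $\Gamma_2(M)=1$. For small $\tau$, however, every entry of $W^2_\tau$ is negative, so $\Phi_{W_\tau}\equiv0$.

Together, the two theorems show that compressibility forces a large true Lipschitz constant.

**Corollary 3.3.** *Let $M$ be balanced and put $N=\prod_l(\|M^l\|_F/\sqrt k)$.*

**(a) Neuron compressibility:** *In the setting and on the event of Theorem 3.2(a),*
$$\lim_{\tau\downarrow0}L_2(W_\tau)\ge\pi^{-(\lambda-1)}N,\qquad \lim_{\tau\downarrow0}L_\infty(W_\tau)\ge2\pi^{-\lambda}\sqrt{n_0/k}\;N.$$

**(b) Spectral compressibility:** *In the setting and on the event of Theorem 3.2(b), let every $M^l$ have rank $k$ and spread at most $\beta<1$. Then*
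$$\Big(\frac{\eta}{4\pi}\Big)^\lambda N\le L_2(W_\tau)\le\frac{2N}{(1-\beta)^\lambda}$$
*for all $0<\tau\le c(1-\beta)^\lambda\min_l\|M^l\|_2$, where $c>0$ depends only on $\lambda$.*

## 4 Compressibility versus compression

We now examine the effect of deleting the tail in a model that can be analyzed directly. Let $M^l=U^l(V^l)^\top$, where all entries of $U^l,V^l\in\mathbb R^{h\times k}$ are independent $N(0,1/h)$ and independent of the tail. This is a low-rank factorized network at initialization.

**Theorem 4.1.** *For every $\lambda\ge2$ there are $c,C>0$ such that, for $1\le k\le ch$, the following hold with probability at least $1-C(eh/k)^{-k}-Ce^{-ch}$.*

**(a) Compressible network:** *$c\le L_2(W_\tau)\le C$ for every $0<\tau\le c$.*

**(b) Compressed network:**
$$L_2(M)\le C\Big(\frac{k\log(eh/k)}{h}\Big)^{(\lambda-1)/2}.$$
*The same bound holds for the layerwise rank-$k$ truncated SVD of $W_\tau$, for all sufficiently small $\tau$.*

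Rescale the dominant layers to Frobenius norm $\sqrt h$, the scale of a standard dense layer. The compressible network then has Lipschitz constant of order $(h/k)^{\lambda/2}$. Its compression has Lipschitz constant at most of order $(h/k)^{1/2}$, up to logarithms.

**Implications for the robustness gap.** Put
$$\Delta_\tau=\prod_l(\|M^l\|_2+3\tau)-\prod_l\|M^l\|_2 .$$
When all $\|G^l\|_2\le3$, induction on the layers gives
$$\|J_{W_\tau}(D)-J_M(D)\|_2\le\Delta_\tau,\qquad\|\Phi_{W_\tau}(x)-\Phi_M(x)\|\le\Delta_\tau\|x\|.\tag{2}$$
Consider a linear head $\mathbf C$, the logistic loss and an $\ell_2$ attack budget $\delta$. The loss is 1-Lipschitz, so the adversarial risk of $W_\tau$ exceeds its standard risk by at most
$$\|\mathbf C\|_2\big(\delta L_2(M)+\Delta_\tau(2\,\mathbb E\|x\|+\delta)\big).$$

By (2), the adversarial risk is continuous at $\tau=0$, although the Lipschitz constant is not. Our lower bounds should therefore not be read as lower bounds on risk. They show that the usual certificate $\delta\|\mathbf C\|_2L_2(W_\tau)$ can lose the whole factor in Theorem 4.1, even when the Lipschitz constant is computed exactly. Certifying the compressed network and adding the truncation error avoids that loss.

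## 5 Related work

**Lipschitz estimation.** Scaman and Virmaux (2018) introduced alignment-based bounds and found the value $1/\pi$ for two independent random singular vectors. Wang et al. (2022) call the maximum over gates the formal global Lipschitz constant, and approximate it for two-layer networks with scalar output. Fazlyab et al. (2019) give semidefinite upper bounds, and Jordan and Dimakis (2020) compute true local constants by mixed-integer programming. Kuang et al. (2026) note that rescaling neurons can make the product of norms arbitrarily loose. This is why Theorem 3.1 needs a normalization such as balance.

**Balance and random weights.** Du et al. (2018) study neuron-wise balance under gradient flow. Ji and Telgarsky (2019) and Le and Jegelka (2022) prove that training aligns linear layers and certain layers of nonlinear networks. Geuchen et al. (2023) and Dirksen et al. (2025) give two-sided Lipschitz estimates for scalar-output networks with independent centered Gaussian weights. Soleymani et al. (2026) obtain exponential lower bounds from normalization layers. Melamed et al. (2023) show that leftover initialization creates gradients orthogonal to the data in two-layer networks. Their effect shrinks with the leftover weights, whereas ours persists as $\tau\downarrow0$.

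**Comparison to previous research.** Theorem 3.1 shows that $1/\pi$, previously known as a typical value, is extremal over all balanced networks. For a single layer of gates, it is elementary that an invertible weight matrix realizes every pattern. That argument does not apply to deep networks, which have $\lambda h$ gates and only $h$ inputs. To our knowledge, Theorem 3.2 is the first width-independent comparison of the true and formal constants for deep networks with a prescribed dominant part.

The proofs use established tools. Theorem 3.1 combines hyperplane rounding (Goemans and Williamson, 1995) with averaging over random paths, as in Alon et al. (2002). Theorem 3.2 is a smoothed analysis in the sense of Spielman and Teng (2004). It uses the stability of Gaussian networks under a few gate changes (Allen-Zhu et al., 2019; Bartlett et al., 2021), Gaussian conditioning as in Montanari and Wu (2023), and the iteration of Graves (1950).

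## 6 Conclusion and future work

Balance guarantees that some gate pattern aligns the dominant parts of a network, and a Gaussian tail lets an input select such a pattern. Under our conditions, compressibility therefore does force a large Lipschitz constant. The same tail can make that constant much larger than the constant of the compressed network.

**Future work.** We have not optimized the dependence on depth in Theorem 3.2, and its constants are far from practical widths. Its proof uses Gaussian tails and the absence of biases. We report no experiments, and it remains to be seen whether the tails of trained networks control gates in the same way.

## Appendix A: Proofs

### A.1 Auxiliary results

We use the Hoeffding and Bernstein inequalities and two standard Gaussian estimates (Davidson and Szarek, 2001).

- **(G1)** If $g\sim N(0,I/h)$ and $f$ is 1-Lipschitz, then $f(g)\le\mathbb Ef(g)+t$ except with probability $e^{-ht^2/2}$.
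- **(G2)** Let $a\ge b$. The singular values of an $a\times b$ matrix with independent $N(0,1/h)$ entries lie within $\sqrt{b/h}+t$ of $\sqrt{a/h}$, except with probability $2e^{-ht^2/2}$.

Write $\theta=\zeta^{1/3}$, and define the seminorm $|v|_\zeta=\max_{|A|\le\zeta h}\|v_A\|$.

**Lemma A.1.** *Let $\zeta$ be below a small absolute constant, and let $V\in\mathbb R^{h\times k}$ have independent $N(0,1/h)$ entries, with $k\le\zeta h$. Except with probability $2e^{-\zeta h}$, we have $|Va|_\zeta\le\theta\|a\|/2$ for all $a$.*

*Proof.* Apply (G2) with $t=\theta/4$ to each of the at most $(e/\zeta)^{\zeta h}$ submatrices with at most $\zeta h$ rows. For small $\zeta$, we have $2\sqrt\zeta\le\theta/4$ and $\zeta\log(e/\zeta)+\zeta\le\theta^2/32$. ∎

The next proposition shows that prescribed sets of gates can be switched freely while all other gates stay fixed. Fix sets $S_1,\dots,S_\lambda\subseteq[h]$ of size at most $3\eta h$, and put $S_0=\emptyset$. Let $T_l=[h]\setminus S_l$, with coordinate projection $\Pi_l$. Fix subspaces $E_l\subseteq\mathbb R^{T_{l-1}}$ of dimension at most $\eta h$, with orthogonal projections $P_l$. Assume that $x_0$ is a unit vector with $\|P_1x_0\|\le\sqrt\eta$, and that
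$$\Big|\sum_ie_i\Big|\le4\sqrt{\eta h}\,\|e\|,\qquad|e|_\zeta\le2\theta\|e\|\qquad(e\in E_l,\ l\ge2).\tag{3}$$

**Proposition A.2.** *Let $\zeta\le\zeta_0(\lambda)$ and $\eta\le\eta_0(\lambda,\zeta)$. There is $C=C(\lambda)$ such that, with probability at least $1-Ce^{-\eta h}$, all $\|G^l\|_2\le3$ and there are gates $\bar D^l$ supported on $T_l$ with the following property.*

*Let $M$ be any network such that $\Pi_{l-1}$ maps the rows of $M^l$ into $E_l$. Let $\tau>0$, and let $H^l$ be any gates supported on $S_l$. Then, at some input within distance less than $C\sqrt\eta$ of $x_0$, all pre-activations of $W_\tau$ are nonzero and the gate pattern is $\bar D+H$.*

*Proof.* Constants $C$ depend only on $\lambda$ and may change from line to line. We first take $\zeta$ small in terms of $\lambda$, and then $\eta$ small in terms of both. We may assume $\eta h\ge1$, since otherwise the probability bound is vacuous.

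Consider the tail network with the neurons in the sets $S_l$ removed:
$$z^0(x)=x,\qquad u^l(x)=G^lz^{l-1}(x),\qquad z^l(x)=\Pi_l\phi(u^l(x)).$$
We seek a zero of the map
$$\Psi(x)=\big(P_lz^{l-1}(x),\ (I-\Pi_l)u^l(x)\big)_{l\le\lambda}.$$
It takes values in $\mathcal E=\bigoplus_l(E_l\oplus\mathbb R^{S_l})$, whose dimension is $m\le4\lambda\eta h<h$.

For diagonal matrices $0\preceq D^l\preceq\Pi_l$, let $\Psi_D$ be the linear map obtained by replacing $\Pi_l\phi$ with $D^l$. Its adjoint is computed by backpropagation. For $v=(e_l,c_l)_l\in\mathcal E$, we have $\Psi_D^\top v=q^0$, where
$$q^\lambda=0,\qquad w^l=c_l+D^lq^l,\qquad q^{l-1}=e_l+(G^l)^\top w^l.\tag{4}$$

**Step 1: $x_0$ is nearly a zero.** Take independent $g^l\sim N(0,I/h)$ and independent copies $\tilde G^l$ of the tail matrices. Put $\hat z^0=x_0$, and let $\hat z^l$ be the normalization of $\Pi_l\phi(g^l)$, or $x_0$ if that vector vanishes. We may realize the tail as
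$$G^l=g^l(\hat z^{l-1})^\top+\tilde G^l\big(I-\hat z^{l-1}(\hat z^{l-1})^\top\big).\tag{5}$$
Indeed, conditionally on the earlier layers, this matrix has independent $N(0,1/h)$ entries. We then have $u^l(x_0)=\|z^{l-1}(x_0)\|g^l$. The gates $D_0^l$ of the tail network at $x_0$ are independent fair bits on $T_l$ and zero on $S_l$. Set $D^0_0=I$.

Except with probability $Ce^{-\eta h}$, the following hold in all layers.

1. $\|G^l\|_2\le3$ and $\|\Pi_l\phi(g^l)\|\ge1/2$.
2. At most $\zeta h/2$ coordinates satisfy $|g^l_i|\le\zeta/(4\sqrt h)$.
3. $\|g^l_{S_l}\|\le4\sqrt\eta$ and, for $l<\lambda$, $\|P_{l+1}\phi(g^l)\|\le4\sqrt\eta$.

Item 1 follows from (G2) and Bernstein's inequality, since $\mathbb E\|\Pi_l\phi(g^l)\|^2=|T_l|/(2h)$. Item 2 follows from Hoeffding's inequality, since each coordinate qualifies with probability at most $\zeta/4$. For item 3, note that $\phi(g^l)$ has mean $\mathbf 1/\sqrt{2\pi h}$ and covariance at most $I/h$. Thus (3) gives $\mathbb E\|P_{l+1}\phi(g^l)\|^2\le4\eta$. Also $\mathbb E\|g^l_{S_l}\|^2\le3\eta$, and we apply (G1) to both norms.

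We work on this event from now on. It implies
$$2^{-l}\le\|z^l(x_0)\|\le3^l,\qquad\|\Psi(x_0)\|<\kappa:=C\sqrt\eta.\tag{6}$$

**Step 2: the linearization is onto and stable.** Fix a unit vector $v\in\mathcal E$ and run (4) with $D=D_0$. All the $q^l$ and $w^l$ have norm at most $C$. The vector $w^l$ is determined by $g^1,\dots,g^\lambda$ and the $\tilde G^j$ with $j>l$. Therefore $(\tilde G^l)^\top w^l=\|w^l\|\xi^l$, where $\xi^l\sim N(0,I/h)$ is independent of $g^1,\dots,g^\lambda$.

There is $c_\zeta>0$, depending only on $\zeta$, such that except with probability $Ce^{-c_\zeta h}$ the following hold for all $l$:
$$|\langle\hat z^{l-1},\xi^l\rangle|\le\theta,\qquad|\langle D_0^{l-1}e_l,\xi^l\rangle|\le\theta\|e_l\|,\qquad|\xi^l|_\zeta\le\theta,$$
$$\|D_0^{l-1}\xi^l\|\ge\tfrac12,\qquad\|D_0^{l-1}e_l\|\ge\tfrac12\|e_l\|.\tag{7}$$
The first two follow from (G1), the third from Lemma A.1, and the fourth from Bernstein's inequality. The fifth is trivial if $l=1$ or $e_l=0$. Otherwise normalize $e_l$ and discard its $\lfloor\zeta h\rfloor$ largest coordinates in absolute value. By (3), the remaining squared coordinates sum to at least $3/4$, and each is at most $1/(\zeta h)$. By Hoeffding's inequality, the fair gates retain at least $1/4$ of squared norm, except with probability $e^{-\zeta h/32}$.

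At $x_0$, recursion (4) gives
$$\langle u^l,w^l\rangle=\langle u^l,c_l\rangle+\sum_{j>l}\big(\langle z^{j-1},e_j\rangle+\langle u^j,c_j\rangle\big).$$
This is the inner product of $\Psi(x_0)$ with a part of $v$. Hence $|\langle g^l,w^l\rangle|\le C\sqrt\eta\le C\theta$ by (6). Substituting (5) into (4), we obtain
$$\big\|q^{l-1}-e_l-\|w^l\|\xi^l\big\|\le C\theta.\tag{8}$$
In particular, $|q^l|_\zeta\le C\theta$ for $l\ge1$.

For $\theta\le1/8$, the estimates (7) give $\|D_0^{l-1}(e_l+t\xi^l)\|^2\ge(\|e_l\|^2+t^2)/9$ for every $t$. The vectors $c_l$ and $D_0^lq^l$ have disjoint supports, so (8) yields
$$\|D_0^{l-1}q^{l-1}\|\ge\tfrac13\big(\|e_l\|^2+\|c_l\|^2+\|D_0^lq^l\|^2\big)^{1/2}-C\theta .$$
By downward induction,
$$\|q^0\|\ge3^{-\lambda}-C\theta,\qquad|q^l|_\zeta\le C\theta\quad(l\ge1).\tag{9}$$

Apply this to a $\theta$-net of the unit sphere of $\mathcal E$ with at most $(3/\theta)^{4\lambda\eta h}$ points. Only (7) requires a union bound. For small $\eta$, its total failure probability is at most $Ce^{-\eta h}$. The maps $v\mapsto q^l$ are linear with norm at most $C$, so (9) extends to all unit $v$ after increasing $C$.

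Call $D$ *close* if it differs from $D_0$ in at most $\zeta h$ entries per layer. If $\tilde q^l$ is the solution of (4) for such a $D$, then
$$\tilde q^{l-1}-q^{l-1}=(G^l)^\top\big(D^l(\tilde q^l-q^l)+(D^l-D_0^l)q^l\big).$$
Thus $\|\Psi_D-\Psi_{D_0}\|\le C\theta$ by (9). Put $\sigma=3^{-\lambda}/2$, and choose $\zeta_0$ so that $C\theta\le\sigma/2$. By (9), $\Psi_{D_0}$ is onto and its pseudoinverse $R$ has norm at most $1/\sigma$. Consequently
$$\|\Psi_DR-I\|\le\tfrac12\quad\text{for every close }D.\tag{10}$$
In particular, every such $\Psi_D$ is onto.

**Step 3: there are exact zeros.** Put $r=3\kappa/\sigma$, which is of order $\sqrt\eta$. If $\|x-x_0\|<r$, then both $u^l(x)$ and $z^l(x)$ lie within $3^lr$ of their values at $x_0$. For small $\eta$, this gives $z^l(x)\ne0$.

Apart from the coordinates in item 2, we have $|u^l_i(x_0)|>2^{-\lambda}\zeta/(4\sqrt h)$. At most $(4\cdot6^\lambda r/\zeta)^2h\le\zeta h/4$ of these coordinates can vanish or change sign at $x$. For any $x,x'$ in this ball, the secant slopes of the ReLUs therefore form a close $D$ with
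$$\Psi(x)-\Psi(x')=\Psi_D(x-x').$$

Let $d\in\ker\Psi_{D_0}$ be small enough that $\|d\|<\kappa/\sigma$ and $\|\Psi(x_0+d)\|\le\kappa$. By (10), the map
$$b\mapsto b-\Psi(x_0+d+Rb)$$
is a $\tfrac12$-contraction of $\{\|b\|\le2\kappa\}$ into itself. Its fixed point gives a zero $x(d)$ of $\Psi$ with $\|x(d)-x_0\|<r$. The range of $R$ is orthogonal to $\ker\Psi_{D_0}$. Hence the projections of these zeros onto $\ker\Psi_{D_0}$ cover a nonempty open subset of that $(h-m)$-dimensional space.

**Step 4: some zero has no other vanishing pre-activation.** Fix a binary $D$ with $D^l\preceq\Pi_l$, a layer $l$, and $i\in T_l$ with $D^l_{ii}=0$. Put $Z=D^{l-1}G^{l-1}\cdots D^1G^1$, with $Z=I$ when $l=1$. The row $G^l_i$ enters neither $Z$ nor $\Psi_D$. So, almost surely, either $Z$ vanishes on $\ker\Psi_D$, or the functional $G^l_iZ$ is nonzero on $\ker\Psi_D$. This holds simultaneously for the finitely many triples $(D,l,i)$.

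Suppose that $u^l_i(x(d))=0$ for some $i\in T_l$. Let $D$ be the gates of the tail network at $x(d)$, counting zero pre-activations as off. Then $D$ is close, so $\ker\Psi_D$ has dimension $h-m$. This kernel contains $x(d)$, and $Zx(d)=z^{l-1}(x(d))\neq0$. Thus $x(d)$ lies in one of finitely many subspaces of dimension $h-m-1$.

The projections of these subspaces cannot cover the open set from Step 3. Hence some zero $x^*$ has $u^l_i(x^*)\ne0$ for all $l$ and all $i\in T_l$. Let $\bar D$ be its gates. They are close, so $\Psi_{\bar D}$ is onto.

**Step 5: choosing the remaining gates.** Dividing each layer by $\tau$ changes no gate, so consider $\tilde W^l=M^l/\tau+G^l$. Put $s^0=0$. For $l\ge1$, let $s^l$ equal $2H^l_{ii}-1$ at $i\in S_l$ and zero elsewhere. Define vectors that depend linearly on $(x,t)$ by
$$y^0=x,\qquad a^l=G^ly^{l-1}+t\,\tilde W^l\phi(s^{l-1}),\qquad y^l=\bar D^la^l .$$
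The equations
$$P_ly^{l-1}=0,\qquad(I-\Pi_l)a^l=ts^l\qquad(l\le\lambda)$$
have the form $\Psi_{\bar D}x=tv$ for a fixed $v\in\mathcal E$. Since $\Psi_{\bar D}$ is onto, they have solutions $x_t=x^*+tx'$.

As $t\downarrow0$, we have $a^l\to u^l(x^*)$. For small $t>0$, it follows that $\|x_t-x_0\|<r$, that $a^l$ has no zero coordinate, and that its signs give the gates $\bar D^l+H^l$. In particular, $\phi(a^l)=y^l+t\phi(s^l)$.

Finally, $y^{l-1}$ is supported on $T_{l-1}$ and orthogonal to $E_l$, so $M^ly^{l-1}=0$. Therefore $\tilde W^1x_t=a^1$ and $\tilde W^l\phi(a^{l-1})=a^l$ for $l\ge2$. The $a^l$ are thus the true pre-activations of $\tilde W$ at $x_t$. ∎

### A.2 Main results

**Proof of Theorem 3.1.** Splitting the singular values evenly between the two factors of the SVD gives
$$W^l_{ji}=\mu^l_j\gamma^l_i\langle a^l_j,b^l_i\rangle,\qquad\sum_j(\mu^l_j)^2=\sum_i(\gamma^l_i)^2=\|W^l\|_*,$$
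with unit vectors $a^l_j,b^l_i$ and nonnegative scalars $\mu^l_j,\gamma^l_i$. Let $g^1,\dots,g^\lambda$ be independent standard Gaussian vectors. Define
$$R^l=\operatorname{diag}\big(\operatorname{sign}\langle a^l_j,g^l\rangle\big),\qquad Q^l=\operatorname{diag}\big(\operatorname{sign}\langle b^l_i,g^l\rangle\big).$$
Choose the gates $D^l=\tfrac12(I+Q^{l+1}R^l)$ for $l<\lambda$, and $D^\lambda=I$. For the $\ell_2$ bound, take
$$x_i=\sqrt{\rho^0_i}\,\langle b^1_i,g^1\rangle,\qquad y_j=\sqrt{\rho^\lambda_j}\,\langle a^\lambda_j,g^\lambda\rangle .$$
Since $\mathbb E\|x\|^2=\mathbb E\|y\|^2=1$, we have $\Gamma_2\ge\mathbb E\,y^\top J_W(D)x$.

*Averaging the gates.* Expand each $D^l$ with $l<\lambda$ into its two summands. Consider a term in which $I$ is chosen, first at index $l$. The vector $g^l$ enters it only through $Q^l$, or only through $x$ if $l=1$. The term is odd in $g^l$ and has mean zero. The one remaining term is $2^{-(\lambda-1)}$ times a product of independent factors, one per layer.

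For unit vectors $a,b$ and a standard Gaussian $g$,
$$\mathbb E\big[\operatorname{sign}\langle a,g\rangle\operatorname{sign}\langle b,g\rangle\big]=\tfrac2\pi\arcsin\langle a,b\rangle,\qquad\mathbb E\big[\operatorname{sign}\langle a,g\rangle\,\langle b,g\rangle\big]=\sqrt{\tfrac2\pi}\,\langle a,b\rangle .$$
Since $t\arcsin t\ge t^2$, every path contributes a nonnegative amount, and
$$\Gamma_2\ge\pi^{-(\lambda-1)}\sum_{i_0,\dots,i_\lambda}\sqrt{\rho^0_{i_0}\rho^\lambda_{i_\lambda}}\ \prod_{l=1}^\lambda\frac{(W^l_{i_li_{l-1}})^2}{\mu^l_{i_l}\gamma^l_{i_{l-1}}}.\tag{11}$$
The sum is over paths with nonzero weights. For $\lambda=1$, (11) follows from $\mathbb E\langle a,g\rangle\langle b,g\rangle=\langle a,b\rangle$.

*Averaging the paths.* Draw $i_0$ from $\rho^0$. Move from $i_{l-1}=i$ to $i_l=j$ with probability $(W^l_{ji})^2/(\|W^l\|_F^2\rho^{l-1}_i)$. By balance, this is a Markov chain in which $i_l$ has law $\rho^l$. Put
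$$X_l=(\mu^l_{i_l})^2/\rho^l_{i_l},\qquad Y_l=(\gamma^l_{i_{l-1}})^2/\rho^{l-1}_{i_{l-1}} .$$
Both have mean at most $\|W^l\|_*$. The sum in (11) equals $\prod_l\|W^l\|_F^2\cdot\mathbb E\prod_l(X_lY_l)^{-1/2}$. Two applications of Jensen's inequality give
$$\mathbb E\prod_l(X_lY_l)^{-1/2}\ge\exp\Big(-\tfrac12\sum_l(\mathbb E\log X_l+\mathbb E\log Y_l)\Big)\ge\prod_l\|W^l\|_*^{-1}.$$
This proves the $\ell_2$ bound.

*The $\ell_\infty$ bound.* Take instead $x_i=Q^1_{ii}$ and $y_j=\rho^\lambda_jR^\lambda_{jj}$, so that $\|x\|_\infty=\|y\|_1=1$. The constant in (11) becomes $2^{-(\lambda-1)}(2/\pi)^\lambda=2\pi^{-\lambda}$. The expectation over paths acquires the factor $(\rho^\lambda_{i_\lambda}/\rho^0_{i_0})^{1/2}$, whose mean logarithm is $\tfrac12\log(n_0/n_\lambda)$. The same use of Jensen's inequality finishes the bound.

*Compressibility.* Let $\nu$ list either the row norms or the singular values. In both cases $\|\nu\|_2=\|W^l\|_F$, and
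$$\|W^l\|_*\le\sum_i\nu_i\le\frac1{1-\epsilon}\sum_{i\le k}\nu_i\le\frac{\sqrt k}{1-\epsilon}\|W^l\|_F .$$

*Optimality.* Let $\mathcal F$ consist of the vectors of $n$ independent uniformly random orthonormal bases of $\mathbb R^k$, together with their negatives. Index the neurons by pairs $(u,v)\in\mathcal F^2$. Let the corresponding rows of $U,V\in\mathbb R^{h\times k}$ be $\sqrt{k/h}\,u$ and $\sqrt{k/h}\,v$. Both matrices have orthonormal columns and rows of equal norm. So the network with every layer equal to $UV^\top$ is balanced, and $\|W^l\|_F^2=\|W^l\|_*=k$.

For unit vectors $a,b$ and a binary diagonal $D$, the symmetry of $\mathcal F$ gives
$$b^\top V^\top DUa\le k\operatorname*{avg}_{u,v}\big(\langle u,a\rangle\langle v,b\rangle\big)_+=\frac k2\operatorname*{avg}_u|\langle u,a\rangle|\ \operatorname*{avg}_v|\langle v,b\rangle| .$$
As $n\to\infty$, the right side converges almost surely to $\frac k2(\mathbb E|\omega_1|)^2$, where $\omega$ is uniform on the unit sphere. The convergence is uniform in $a,b$, since the averages are Lipschitz on a compact set. The limit tends to $1/\pi$ as $k\to\infty$. Since $\Gamma_2\le\max_D\|V^\top DU\|_2^{\lambda-1}$, the constant cannot be increased. ∎

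**Proof of Theorem 3.2.** Near an input with nonzero pre-activations and gates $D$, the encoder is the linear map $J_{W_\tau}(D)$. On the event of Proposition A.2, we therefore have
$$\|J_{W_\tau}(\bar D+H)\|_p\le L_p(W_\tau;\mathcal B)\tag{12}$$
for all gates $H^l$ supported on $S_l$.

**(a)** For each choice of $K_1,\dots,K_\lambda$, apply the proposition with $S_l=K_l$, $E_1=E$, and $E_l=\{0\}$ for $l\ge2$. There are at most $(eh/k)^{k\lambda}\le e^{\eta h/2}$ choices, which gives the stated probability.

For a network $M$ with these supports, $\bar D^lM^l=0$. Hence $J_{W_\tau}(\bar D+H)\to J_M(H)$ as $\tau\downarrow0$. The maximum of $\|J_M(H)\|_p$ over $H$ is $\Gamma_p(M)$, so (12) gives $\liminf L_p(W_\tau;\mathcal B)\ge\Gamma_p(M)$. Conversely, $L_p(W_\tau;\mathcal B)\le L_p(W_\tau)\le\Gamma_p(W_\tau)\to\Gamma_p(M)$.

**(b)** We may assume $\eta h\ge1$. Partition $[h]$ into $n\le2/\eta$ blocks of size at most $2\eta h$. Let $B_l$ be the exceptional columns of $M^l$, and put $B_{\lambda+1}=\emptyset$. For each tuple of blocks $(I_1,\dots,I_\lambda)$, set $S_l=I_l\cup B_{l+1}$. Take $E_1=E$, and for $l\ge2$ let $E_l$ be the image of the row space of $M^l$ under $\Pi_{l-1}$.

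To check (3), let $e$ be as in Definition 2.2 and put $e'=\Pi_{l-1}e$. Since $3\eta\le\zeta$ and $\theta\le1/2$, we have $\|e-e'\|\le\theta\|e\|$ and $\|e\|\le2\|e'\|$. Thus $|e'|_\zeta\le2\theta\|e'\|$, and
$$\Big|\sum_ie'_i\Big|\le\big(\sqrt{\eta h}+\theta\sqrt{3\eta h}\big)\|e\|\le4\sqrt{\eta h}\,\|e'\| .$$
A union bound makes the proposition hold for all $n^\lambda$ tuples with the stated probability.

Extend $J=J_{W_\tau}$ multilinearly to diagonal matrices. If each $H^l$ is supported on $I_l$, then
$$J(H)=\sum_{\omega\in\{0,1\}^\lambda}(-1)^{\lambda-|\omega|}J\big(\bar D^1+\omega_1H^1,\dots,\bar D^\lambda+\omega_\lambda H^\lambda\big).$$
By (12), $\|J(H)\|_p\le2^\lambda L_p(W_\tau;\mathcal B)$. Splitting any gate pattern along the blocks writes $J(D)$ as a sum of $n^\lambda$ such terms. Hence $\Gamma_p(W_\tau)\le(2n)^\lambda L_p(W_\tau;\mathcal B)$. ∎

**Proof of Corollary 3.3.** Part (a) combines Theorems 3.1 and 3.2(a), using $\epsilon=0$ and $n_\lambda\le k$.

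For (b), Theorem 3.1 and the spread bound give
$$\pi^{-(\lambda-1)}N\le\Gamma_2(M)\le\prod_l\|M^l\|_2\le(1-\beta)^{-\lambda}N .$$
For small $c=c(\lambda)$, the restriction on $\tau$ gives $\Delta_\tau\le\tfrac12\pi^{-(\lambda-1)}N$. By (2), $|\Gamma_2(W_\tau)-\Gamma_2(M)|\le\Delta_\tau$. Now apply Theorem 3.2(b). ∎

**Proof of Theorem 4.1.** By (G2), all singular values of all $U^l$ and $V^l$ lie in $[1/2,2]$, except with probability $Ce^{-ch}$. We also use the following consequence of (G2). Let $V$ have at most $k$ columns and independent $N(0,1/h)$ entries, and let $X$ be independent of $V$ with rank at most $k$. Then
$$\|V^\top X\|_2\le\big(2\sqrt{k/h}+t\big)\|X\|_2\tag{13}$$
except with probability $2e^{-ht^2/2}$.

**(a)** Fix $\zeta$ and $\eta$, depending only on $\lambda$, as permitted by Theorem 3.2 and Lemma A.1. Since $(V^l)^\top\mathbf 1\sim N(0,I_k)$, its norm is at most $\sqrt{\eta h}/2$ except with probability $e^{-ch}$, provided $c$ is small. Together with Lemma A.1, this shows that each $M^l$ is diffuse with $B=\emptyset$. Condition on $M$, and apply Theorem 3.2(b) with $E$ the range of $V^1$ and $x_0\perp E$.

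By (2), and since $\|M^l\|_2\le4$, it remains to bound $\Gamma_2(M)$ from below by a constant. For $l<\lambda$, let $u$ and $v$ be the first columns of $U^l$ and $V^{l+1}$. Open gate $i$ exactly when $u_iv_i>0$, and put $X^l=(V^{l+1})^\top D^lU^l$.

The entry $X^l_{11}=\sum_i(u_iv_i)_+$ has mean $1/\pi$ and concentrates by Bernstein's inequality. The other columns of $V^{l+1}$ are independent of $D^lU^l$, and the other columns of $U^l$ are independent of $D^lv$. Two applications of (13) therefore control the rest of $X^l$.

Thus, for small $c$ and except with probability $Ce^{-ch}$, every $X^l$ is close enough to $\operatorname{diag}(1/\pi,0,\dots,0)$ in spectral norm that
$$\|X^{\lambda-1}\cdots X^1\|_2\ge\tfrac12\pi^{-(\lambda-1)}.$$
With $D^\lambda=I$, we have $J_M(D)=U^\lambda X^{\lambda-1}\cdots X^1(V^1)^\top$. Hence $\Gamma_2(M)\ge\tfrac18\pi^{-(\lambda-1)}$.

**(b)** Define $\psi_l(y)=(V^{l+1})^\top\phi(U^ly)$ on $\mathbb R^k$. Then $L_2(M)\le4\prod_{l<\lambda}\operatorname{Lip}(\psi_l)$.

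The rows of $U^l$ divide $\mathbb R^k$ into at most $(eh/k)^k$ open cones. On each cone, $\psi_l$ equals $(V^{l+1})^\top DU^l$ for a gate matrix $D$ determined by $U^l$ and the cone. Apply (13) with $ht^2=4k\log(eh/k)$, and take a union bound over the cones. Except with probability $2(eh/k)^{-k}$,
$$\operatorname{Lip}(\psi_l)\le8\sqrt{k\log(eh/k)/h}.$$
This proves the bound for $M$.

As $\tau\downarrow0$, the rank-$k$ truncation of $W^l_\tau$ converges to $M^l$, and it has factors converging to $U^l$ and $V^l$. It remains to check that no new gate pattern appears.

Suppose a strict sign pattern is realized along a sequence of factors converging to $U^l$. By compactness, some unit $y$ realizes it for $U^l$ with weak inequalities. Almost surely, every $k$ rows of $U^l$ are linearly independent. So at most $k-1$ of these inequalities are equalities, and a small change of $y$ makes them all strict. The pattern is therefore already realized by $U^l$.

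There are finitely many patterns, so the bound persists for all small $\tau$ after increasing $C$. ∎
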